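\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\abs}[1]{\vert #1\vert}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\set}[1]{\{#1\}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\aff}{aff}

\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{theo}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[lem]{Remark}

\title{The Exact Number of Sensors for Soft Recovery of Thermal Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $k$ fixed sensors in $\R^n$, $n\geq2$, record the temperature over time. We ask what share of the total heat a point source must carry for total variation minimization to return its exact position, whatever the rest of the initial distribution is. For the best arrays, the answer is $(n-1)/(k-1)$, up to an error exponentially small in $k$. Almost every array achieves this value. Consequently, for large $s$, bringing the threshold below $1/s$ takes exactly $(n-1)s+2$ sensors, that is, $s+2$ in the plane. If the rest of the heat has a density, the threshold is exactly $(n-1)/k$ for every array of $k\geq 2n-1$ sensors in general position. Above the first threshold, finitely many slightly noisy samples give any prescribed precision without further sensors. Below it, no method can achieve this.
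\end{abstract}

\section{Introduction}

In thermal monitoring, for instance of processors \cite{ranieri}, one often wants to find a few strong heat sources in a field which also contains many weak or diffuse ones. Installing a sensor is expensive, whereas reading an installed sensor once more is cheap. It is therefore natural to count sensors separately from samples.

Flinth and Hashemi \cite{FH} proved a guarantee suited to such fields. They showed that total variation ($TV$) minimization places a peak near every source which carries a sufficiently large share of the heat, with no assumption on the number or the separation of the other sources. A statement of this kind is called \emph{soft recovery} \cite{flinth}. In their theorem, higher precision requires more sensors. This paper studies the following question.
\begin{quote}
\emph{If the sensors may be read as often as we like, how many are needed to softly recover a source of given relative strength with arbitrarily high precision?}
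\end{quote}

\subsection{Previous Works and Literature Review}

The main theorem of \cite{FH} uses one snapshot, taken at time $2\Lambda$ on a planar grid. A source of relative strength $c$ is located to within $\sqrt{4\Lambda\log(2/c)}$ by about $(1+\Lambda^{-1})c^{-2}$ sensors. The method belongs to the theory of super-resolution over measures, see e.g.\ \cite{CF}.

Time records at fixed sensors have been studied for a bounded number of point sources, for example by Ling et al.\ \cite{ling} and, in the language of spherical means, by Salman \cite{salman}. The closest work is that of Jin and Zhou \cite{JZ}. They show that a record carries the same information as the weighted distances from the sensor to the sources. They deduce that any $ns+1$ sensors in general position identify $s$ positive sources, and they exhibit one special array of $ns$ sensors which fails. They also show that $n+1$ sensors suffice if these are chosen adaptively, or if the sources are generic or suitably separated. Their guarantee for all configurations needs a bound on the total number of sources, and its sharpness concerns the worst array. Here we allow an arbitrary background and look for the best array.

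There is an older theory for parallel projections in place of distances. R\'enyi \cite{renyi} and Heppes \cite{heppes} showed that $s+1$ projections determine a planar distribution with $s$ atoms. B\'elisle, Mass\'e and Ransford \cite{BMR} showed that if two probability measures share $k$ hyperplane projections, their atoms differ by at most $1/k$. Lemma~\ref{lem:count} below is the spherical form of this counting argument, and we do not regard it as new. That algebraically independent directions can beat simple counting was shown for X-rays of finite sets by Matou\v{s}ek, P\v{r}\'iv\v{e}tiv\'y and \v{S}kovro\v{n} \cite{MPS}.

\subsection{Contributions}

To an array $X$ of $k$ sensors we attach a threshold $\theta(X)$, the supremum of the relative strengths of the sources which $TV$-minimization can miss. Counting gives $\theta(X)\leq n/k$ in general position. We make three contributions.

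First, we prove a lower bound for \emph{every} array: $\theta(X)\geq (n-1)/(k-1)$ if $k\geq 2n-1$. Thus no design needs fewer than linearly many sensors in $1/c$.

Second, we prove that almost every array attains this bound up to an exponentially small error. The counting bound therefore has the wrong leading constant, and for large $s$ we obtain the number of sensors for strength $1/s$ exactly. For backgrounds with a density we find the threshold with no error term.

Finally, we show that the same threshold governs the model of \cite{FH}, with finitely many sources and finitely many noisy samples.

\section{Problem Formulation and Theoretical Analysis}

\subsection{Problem Formulation}

Unless stated otherwise, $n\geq2$. Let $\calM$ be the space of finite signed Borel measures on $\R^n$. We write $\norm{\cdot}$ for the $TV$-norm and $\sigma=\sigma^+-\sigma^-$ for the Jordan decomposition. The solution of $\partial_tu=\Delta u$ with initial value $\mu\in\calM$ is
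\[
u_\mu(x,t)=(4\pi t)^{-n/2}\int e^{-\abs{y-x}^2/(4t)}\,d\mu(y).
\]
An \emph{array} is a set $X=\set{x_1,\dots,x_k}$ of $k$ distinct points, the sensors. It is in \emph{general position} if any $n+1$ or fewer sensors are affinely independent. It is \emph{generic} if the $nk$ coordinates are algebraically independent over $\Q$. Almost every array is generic, and generic arrays are in general position.

Fix distinct sampling times $t_1,t_2,\dots$ in a compact subinterval of $(0,\infty)$, and put
\[
M_N\mu=\big(u_\mu(x,t_l)\big)_{x\in X,\ l\leq N}.
\]
The complete record is denoted by $M_\infty\mu$. The ground truth $\mu_0$ is a probability measure. It has a \emph{source of strength $c$} at $p$ if $\mu_0(\set p)=c$, and we call the rest of $\mu_0$ the \emph{background}. We consider the two programs of \cite{FH}. For complete records, this is
\begin{equation}
\min_{\mu\in\calM}\norm{\mu}\quad\text{subject to}\quad M_\infty\mu=M_\infty\mu_0. \tag{$\calP_{TV}$}
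\end{equation}
For noisy samples $b=M_N\mu_0+e$, it is
\begin{equation}
\min_{\mu\in\calM}\norm{M_N\mu-b}_2\quad\text{subject to}\quad\norm\mu\leq\rho. \tag{$\calP_{TV}^{\rho,e}$}
\end{equation}

\subsection{Theoretical Analysis}

Call $\sigma\in\calM$ \emph{invisible} if $M_\infty\sigma=0$. We start with a standard description of such measures (compare \cite[Theorem 4.1]{JZ}).

\begin{lem}\label{lem:invisible}
A measure $\sigma$ is invisible if and only if its image under $y\mapsto\abs{y-x}$ vanishes for each $x\in X$. In that case
\begin{equation}\label{eq:balance}
\sigma^+(S)=\sigma^-(S)
\end{equation}
for every Borel set $S$ which is a union of spheres about one sensor. In particular, $\sigma^+(\R^n)=\sigma^-(\R^n)=\norm\sigma/2$.
\end{lem}

\begin{proof}
The number $(4\pi t)^{n/2}u_\sigma(x,t)$ is the Laplace transform, at $1/(4t)$, of the image of $\sigma$ under $y\mapsto\abs{y-x}^2$. This transform is holomorphic in the right half-plane, where the points $1/(4t_l)$ accumulate, and it determines the image.
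\end{proof}

We define the \emph{threshold} of the array by
\[
\theta(X)=\sup\big\{\sigma(\set p)\ :\ p\in\R^n,\ \sigma\text{ invisible},\ \norm\sigma\leq2\big\}.
\]
The next proposition justifies the name.

\begin{prop}\label{prop:meaning}
Every minimizer $\mu_*$ of $(\calP_{TV})$ satisfies
\[
\abs{\mu_*(\set p)-\mu_0(\set p)}\leq\theta(X)\qquad\text{for all }p\in\R^n.
\]
In particular, it has an atom at the exact position of every source stronger than $\theta(X)$. Conversely, if $0<c<\theta(X)$, there are a ground truth $\mu_0$, a minimizer $\mu_*$ and a point $p$ with $\mu_0(\set p)>c$ and $\mu_*(\set p)=0$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:invisible}, each feasible $\mu$ has $\mu(\R^n)=1$. Hence the minimizers are exactly the feasible probability measures. The measures $\pm(\mu_0-\mu_*)$ are invisible and have norm at most $2$, which gives the first claim. For the converse, take an invisible $\sigma$ with $\norm\sigma=2$ and $\sigma(\set p)>c$, and put $\mu_0=\sigma^+$, $\mu_*=\sigma^-$.
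\end{proof}

Let $S_i(z)$ be the sphere with center $x_i$ through $z$, radius zero being allowed. For $y\neq z$, we have $y\in S_i(z)$ exactly when $x_i$ lies on the hyperplane bisecting $y$ and $z$.

\begin{lem}\label{lem:count}
If no hyperplane contains more than $h$ sensors, then $\theta(X)\leq h/k$.
\end{lem}

\begin{proof}
Let $\sigma$ be invisible with $\norm\sigma\leq2$ and $\sigma(\set p)>0$. A point other than $p$ lies on at most $h$ of the spheres $S_i(p)$. By \eqref{eq:balance}, $k\,\sigma(\set p)\leq\sum_i\sigma^+(S_i(p))=\sum_i\sigma^-(S_i(p))\leq h$.
\end{proof}

Let us explain informally why $n/k$ is not the final answer. To hide a unit source at $p$, a competitor must put unit mass on each $S_i(p)$. The points lying on $n$ of these spheres are the mirror images of $p$ in hyperplanes spanned by sensors. But mass at a mirror image is a new point source, which the other $k-n$ sensors see and which has to be hidden in turn. Mass spread along a circle serves only $n-1$ spheres, but the other sensors see something smooth. The best strategy turns out to be one unit of mass at a mirror image, and circles for the remaining sensors. The total is
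\[
1+\frac{k-n}{n-1}=\frac{k-1}{n-1}.
\]

The next two propositions make this rigorous. The first says that the strategy can be carried out with exactly equal records. Call a point \emph{admissible} if it is not in the affine hull of any $n-1$ or fewer sensors. In the plane, this only excludes the sensors themselves.

\begin{prop}\label{prop:hide}
In each of the following cases, there are probability measures $\mu_0,\mu_*$ with
\begin{equation}\label{eq:hidden}
M_\infty\mu_0=M_\infty\mu_*,\qquad \mu_0(\set p)>c,\qquad p\notin\supp\mu_*.
\end{equation}
\begin{enumerate}[(a)]
\item Some hyperplane contains all but at most $k'$ sensors, where $k'\geq n-1$, and $c<(n-1)/(k'+n-1)$. Here $p$ is a suitable point.
\item The array is in general position, $k\geq2n-1$, $c<(n-1)/k$, and $p$ is any admissible point. Here the background of $\mu_0$ can be chosen to have a continuous density.
\end{enumerate}
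\end{prop}

The second says that for generic arrays, no strategy is noticeably better. Put
\[
K=2n^2+n+1,\qquad \gamma=3n(n+1),\qquad C_n=\gamma\,\big(2n(K+1)+1\big).
\]
For example, $C_2=882$. These constants have not been optimized.

\begin{prop}\label{prop:generic}
If $X$ is generic and $k\geq C_n$, then
\[
\theta(X)\leq\frac{n-1}{k-1}+\frac{K\,(K+1)^{-\lfloor k/C_n\rfloor}}{(k-1)(k-n+1)}.
\]
\end{prop}

The two proofs are given in Sections~\ref{app:hide} and~\ref{app:generic} of the appendix. Together, they yield the following.

\begin{theo}[Main Result]\label{th:main}
Let $n\geq2$.
\begin{enumerate}[(i)]
\item Every array of $k\geq2n-1$ sensors has $\theta(X)\geq\dfrac{n-1}{k-1}$.
\item Every generic array of $k\geq C_n$ sensors has $\theta(X)\leq\dfrac{n-1}{k-1}+e^{-k/C_n}$.
\item Let $s\geq C_n$ be an integer. The least number of sensors in an array with $\theta(X)<1/s$ is
\[
(n-1)s+2,
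\]
and almost every array of this size has $\theta(X)<1/s$.
\end{enumerate}
\end{theo}

\begin{proof}
(i) Any $n$ sensors lie in a hyperplane. Apply Proposition~\ref{prop:hide}(a) with $k'=k-n$, and use $\sigma=\mu_0-\mu_*$ in the definition of $\theta(X)$.

(ii) Let $\eta$ be the last term in Proposition~\ref{prop:generic}. We have $K\leq k-1$, $K+1\geq12>e^2$ and $\lfloor k/C_n\rfloor\geq k/(2C_n)$. Hence $\eta\leq e^{-k/C_n}$.

(iii) By (i), an array of $(n-1)s+1$ sensors has $\theta(X)\geq1/s$, and removing sensors cannot lower the threshold. Now let $X$ be generic with $k=(n-1)s+2$. Since $(n-1)(k-n+1)-(k-1)=(n-2)(k-n)\geq0$, we get
\[
\eta<\frac1{(k-1)(k-n+1)}\leq\frac{n-1}{(k-1)^2}<\frac{n-1}{k-2}-\frac{n-1}{k-1}.
\]
Thus $\theta(X)<(n-1)/(k-2)=1/s$.
\end{proof}

If the background has a density, mirror images cannot be used at all, and the threshold is known exactly.

\begin{theo}\label{th:density}
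Let $X$ be in general position with $k\geq2n-1$. Suppose that $\mu_0$ consists of a source of strength $c$ at $p$ and an absolutely continuous background. Then a minimizer $\mu_*$ of $(\calP_{TV})$ has no atom other than $p$, and
\[
c-\frac{n-1}{k}\leq\mu_*(\set p)\leq c.
\]
Conversely, at every admissible $p$ there are such ground truths, with $c$ arbitrarily close to $(n-1)/k$, for which some minimizer vanishes near $p$.
\end{theo}

\begin{proof}
The minimizer is a probability measure. By Lemma~\ref{lem:invisible}, it gives mass $c$ to $S_i(p)$ and mass $0$ to every other sphere about $x_i$. Any atom of $\mu_*$ thus lies on all $k>n$ spheres $S_i(p)$, and so equals $p$. Apart from $p$ and its finitely many mirror images, each point lies on at most $n-1$ of these spheres. Therefore $kc=\sum_i\mu_*(S_i(p))\leq k\mu_*(\set p)+n-1$. The converse is Proposition~\ref{prop:hide}(b).
\end{proof}

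We now return to finitely many noisy samples. Write $B_r(p)$ for the open ball of radius $r$ about $p$.

\begin{cor}\label{cor:finite}
Let $X$ be an array of $k$ sensors.
\begin{enumerate}[(a)]
\item Let $0<a<c-\theta(X)$, let $r>0$, and let $\Omega\subset\R^n$ be compact. There is an $N$ with the following property. If $\mu_0$ has a source of strength at least $c$ at $p\in\Omega$, if $\norm e_2\leq1/N$, and if $1\leq\rho\leq1+1/N$, then every minimizer $\mu_*$ of $(\calP_{TV}^{\rho,e})$ satisfies $\abs{\mu_*}(B_r(p))>a$.
\item Let $k\geq2n-1$ and $0<c<(n-1)/(k-1)$. There are $p$ and $r>0$ such that for every $N$, two finitely supported probability measures have the same samples $M_N$, although one has a source of strength at least $c$ at $p$ and the other has no source in $B_r(p)$.
\end{enumerate}
\end{cor}

\begin{proof}
(a) Suppose that for each $N$ there is a counterexample, with ground truth $\mu_N$, source $p_N$ and minimizer $\nu_N$. Since $\mu_N$ is feasible, $\norm{M_N(\mu_N-\nu_N)}_2\leq2/N$. Pass to a subsequence along which $p_N\to p$, and $\mu_N\to\mu$, $\nu_N\to\nu$ in the weak-$*$ topology of $C_0(\R^n)^*$. Both limits have norm at most $1$. Gaussians belong to $C_0(\R^n)$, so $\mu-\nu$ is invisible. From $\mu_N\geq c\delta_{p_N}$ we get $\mu\geq c\delta_p$. The variation on an open set is lower semicontinuous, so $\abs\nu(B_{r/2}(p))\leq a$. Hence $(\mu-\nu)(\set p)\geq c-a>\theta(X)$, a contradiction.

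(b) Take $\mu_0,\mu_*,p$ from Proposition~\ref{prop:hide}(a) with $k'=k-n$, and choose $r$ with $\mu_*(B_r(p))=0$. Richter's theorem \cite{richter} states that for a finite positive measure on a measurable space and finitely many integrable functions, some finitely supported positive measure on that space has the same integrals. Apply it to $\mu_0-c\delta_p$ on $\R^n$ and to $\mu_*$ on $\R^n\setminus B_r(p)$. In both cases, use the constant $1$ and the $kN$ Gaussians which define $M_N$. Then add $c\delta_p$ back to the first measure.
\end{proof}

\begin{rem}
For strength $1/s$ in the plane, with $s$ large, $s+2$ generic sensors thus give soft recovery at every precision and in every time window. The bound in \cite{FH} is of order $(1+\Lambda^{-1})s^2$. The price is the number $N$ of readings and the small noise level, for which the compactness argument gives no rate. In particular, we make no claim about the total number of samples. For integers $2\leq s<C_n$, Theorem~\ref{th:main}(i) and Lemma~\ref{lem:count} place the least number of sensors between $(n-1)s+2$ and $ns+1$.
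\end{rem}

\section{Examples}

We now evaluate the bounds on three designs.

\subsection{Sensors in $1D$}
On the line, an invisible measure is odd about each sensor. With two sensors it is invariant under a nonzero translation, and being finite, it vanishes (compare \cite[Theorem 2.2]{JZ}). One sensor cannot tell left from right. So the formula $(n-1)s+2$ is also correct for $n=1$.

\subsection{A Symmetric Design in $2D$}
Put alternating signs on the vertices of a regular $2s$-gon. This measure is odd with respect to the $s$ lines through opposite edge midpoints, so it is invisible from these lines. Place two sensors on each line, in general position. This is the design of \cite[Theorem 2.1(ii)]{JZ}. It has $k=2s$ and $\theta(X)\geq1/s$, so that $\theta(X)=2/k$ by Lemma~\ref{lem:count}. Hence general position cannot replace genericity in Theorem~\ref{th:main}(ii). For large $k$, an arbitrarily small random displacement of these sensors nearly halves the threshold.

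\subsection{The Uniform Grid in $2D$}
Consider a square grid of $k=\ell^2$ sensors, $\ell\geq2$, as in \cite{FH}. Lemma~\ref{lem:count} gives $\theta(X)\leq k^{-1/2}$, which matches the quadratic count found there. Proposition~\ref{prop:hide}(a), applied to one row, gives $\theta(X)\geq1/(k-\ell+1)$. We do not know the true value. For large $k$, however, the lower bound already shows that the grid is strictly worse than almost every perturbation of it.

\section{Conclusion}

A generic array of $k$ sensors locates exactly those sources which carry more than about $(n-1)/(k-1)$ of the heat, whatever else is present, and no array does better. For large $s$, this fixes the number of sensors for strength $1/s$ at $(n-1)s+2$. The analysis of complete records uses the heat equation only through Lemma~\ref{lem:invisible}, so it applies to any detectors which measure all spherical means about their positions.

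Three questions remain open. We do not know whether the exponentially small term can be removed, or whether Theorem~\ref{th:main}(iii) holds for all $s$. We also do not know the threshold when the record is complete and the background must be finitely supported. In Corollary~\ref{cor:finite}(b), the number of background sources is allowed to grow with $N$.

\section{Appendix}

Section~\ref{app:hide} constructs hidden sources. Section~\ref{app:generic} proves the upper bound for generic arrays. The two are independent of each other.

\subsection{Hiding a Source}\label{app:hide}

\subsubsection{Removing Small Smooth Discrepancies}

Let $\Phi(r)$ be the mean of $e^{irv_1}$ over the unit vectors $v\in\R^n$. This function is real and even, all its derivatives are bounded, and $\Phi(0)=1$. For $r>0$ it is a constant multiple of $r^{1-n/2}J_{n/2-1}(r)$, so it tends to $0$ at infinity because $n\geq2$. With $\widehat\sigma(\xi)=\int e^{-i\xi\cdot y}d\sigma(y)$, put
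\[
A_x\sigma(\omega)=\int\Phi(\omega\abs{y-x})\,d\sigma(y)=\operatorname*{mean}_{\abs v=1}\ \widehat\sigma(\omega v)e^{i\omega v\cdot x},\qquad\omega\in\R.
\]
We identify integrable functions with measures and write $\calS$ for the Schwartz space. By Fourier inversion, there is a $\kappa_n>0$ such that for $\sigma\in\calM$ and $h\in\calS(\R^n)$,
\begin{equation}\label{eq:inversion}
u_\sigma(x,t)=\kappa_n\int_0^\infty e^{-t\omega^2}A_x\sigma(\omega)\,\omega^{n-1}d\omega,\qquad
h(x)=\kappa_n\int_0^\infty A_xh(\omega)\,\omega^{n-1}d\omega.
\end{equation}
In particular, $\sigma$ is invisible if $A_x\sigma=0$ for all $x\in X$.

\begin{lem}\label{lem:correct}
Let $p_0\notin X$. Let $\tau_\ell\in\calM$ have bounded norms and supports in a fixed ball. Suppose that $\tau_\ell\to0$ weakly, and that $A_x\tau_\ell\to0$ in $\calS(\R)$ for each $x\in X$. Then there are real $h_\ell\in\calS(\R^n)$ such that $\tau_\ell+h_\ell$ is invisible, $\norm{h_\ell}_{L^1}\to0$, and $h_\ell\geq0$ on a fixed neighborhood of $p_0$.
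\end{lem}

\begin{proof}
Let $Z=X\cup\set{p_0}$ and $\Gamma(\omega)=\big(\Phi(\omega\abs{z-z'})\big)_{z,z'\in Z}$. Choose $R>0$ such that $\Gamma(\omega)$ is within $1/2$ of the identity in operator norm for $\omega\geq R$. Then $\Gamma^{-1}$ and all its derivatives are bounded on $[R,\infty)$.

Let $f=(f_z)_{z\in Z}$ be real Schwartz functions vanishing on $(-\infty,R]$. Then $g=\Gamma^{-1}f$, extended by zero, is of the same kind. Define $Hf$ by
\[
\widehat{Hf}(\xi)=\sum_{z\in Z}g_z(\abs\xi)e^{-i\xi\cdot z}.
\]
This is a real Schwartz function which depends linearly and continuously on $f$. On $[0,\infty)$ it satisfies $A_zHf=(\Gamma g)_z=f_z$.

First take $f_x=0$ for $x\in X$, and let $f_{p_0}$ be a nonzero, nonnegative bump. By \eqref{eq:inversion}, $Hf$ is invisible and positive at $p_0$. So a multiple $h_0$ of it satisfies $h_0\geq1$ near $p_0$.

Next take a smooth real $\chi$ with $\chi=1$ on $(-\infty,R]$ and $\chi=0$ on $[R+1,\infty)$, and define $\phi$ by $\widehat\phi(\xi)=\chi(\abs\xi)$. Let $f^\ell_x=(1-\chi)A_x\tau_\ell$ for $x\in X$, and $f^\ell_{p_0}=0$. On $[0,\infty)$ we have $A_x(\tau_\ell*\phi)=\chi A_x\tau_\ell$. Hence the Schwartz function
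\[
v_\ell=\tau_\ell*\phi+Hf^\ell
\]
satisfies $A_xv_\ell=A_x\tau_\ell$ for all $x\in X$. The second summand tends to $0$ in $\calS(\R^n)$. The first tends to $0$ pointwise, has uniformly bounded gradient, and is bounded by a fixed multiple of $(1+\abs y)^{-n-1}$. Thus $v_\ell\to0$ uniformly and in $L^1$, and we can take $h_\ell=\norm{v_\ell}_\infty h_0-v_\ell$.
\end{proof}

\subsubsection{Covering the Sensors by Axes}

An \emph{axis} is an affine subspace of dimension $n-2$. In the plane, it is a point, and the following lemma is trivial. In higher dimensions, it allows us to treat degenerate arrays.

\begin{lem}\label{lem:cover}
Let $E\subset\R^n$ have at most $L$ points, where $L\geq n-1$. Let $\mathcal F$ be the set of affine hulls of nonempty subsets of $E$ with at most $n-1$ points. There are weights $a_F\geq0$, $F\in\mathcal F$, with
\[
\sum_{F\ni x}a_F=1\quad\text{for all }x\in E,\qquad\sum_Fa_F\leq\frac L{n-1}.
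\]
\end{lem}

\begin{proof}
The equations can be met with singletons. By linear programming duality, the least value of $\sum_Fa_F$ is the largest value of $Y=\sum_{x\in E}y_x$ over the real vectors $y$ with
\[
y(F):=\sum_{x\in E\cap F}y_x\leq1\qquad\text{for all }F\in\mathcal F.
\]
Suppose that such a vector has $Y>L/(n-1)$, so that $Y>1$. Starting from $F_0=\emptyset$, we construct $F_1,\dots,F_{n-1}\in\mathcal F$ with $\dim F_j=j-1$ and $y(F_j)\geq jY/L$.

Let $F_j$ be given, $j<n-1$. The subspaces $\aff(F_j\cup\set x)$, $x\in E\setminus F_j$, divide $E\setminus F_j$ into at most $L-j$ classes. The sum of $y$ over all classes is $Y-y(F_j)>0$. Hence one of these subspaces, which we call $F_{j+1}$, satisfies
\[
y(F_{j+1})\geq y(F_j)+\frac{Y-y(F_j)}{L-j}\geq\frac{jY}L+\frac{Y-jY/L}{L-j}=\frac{(j+1)Y}L.
\]
The second inequality holds because $L-j\geq1$. In the end $y(F_{n-1})\geq(n-1)Y/L>1$, a contradiction.
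\end{proof}

\subsubsection{Proof of Proposition \ref{prop:hide}}

\emph{Step 1: Circles.} Let $p_0$ be admissible and let $E\subset X$. Take weights $a_F$ from Lemma~\ref{lem:cover} and put $a=\sum_Fa_F$. No $F$ contains $p_0$. We enlarge each $F$ to an axis, still called $F$, without adding any point of the finite set $X\cup\set{p_0}$.

Let $R_{F,\alpha}$ be the rotation about $F$ by the angle $\alpha$. For a sensor $x\notin F$, the function $\alpha\mapsto\abs{R_{F,\alpha}p_0-x}^2$ has the form $A-B\cos(\alpha-\alpha_0)$ with $B>0$. So it has only two critical points per period, and it is positive away from them. Choose a closed interval in $(0,2\pi)$ which avoids the critical points for all such $x$, and a smooth probability density $\varphi_F$ supported in its interior. For $p$ near $p_0$, define
\[
\nu_{F,p}=\int\varphi_F(\alpha)\,\delta_{R_{F,\alpha}p}\,d\alpha,\qquad
\zeta_p=\delta_p-\sum_Fa_F\,\nu_{F,p}.
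\]
Each $\nu_{F,p}$ is a probability measure on a compact arc which does not contain $p$.

If $x\in F$, then $A_x\nu_{F,p}=A_x\delta_p$. If $x\in X\setminus F$, then for $p$ near $p_0$ the map $\alpha\mapsto\abs{R_{F,\alpha}p-x}$ is positive and has nonzero derivative on the chosen interval. The distance to $x$ then has a density $d_p(r)$ under $\nu_{F,p}$, which is smooth in $(p,r)$ and supported in a fixed compact subset of $(0,\infty)$. Now $A_x\nu_{F,p}$ is a constant multiple of the Fourier transform of $\abs y^{1-n}d_p(\abs y)\in C_c^\infty(\R^n)$, restricted to a line through the origin. We conclude that
\begin{equation}\label{eq:gadget}
A_x\zeta_p=\Big(1-\sum_{F\ni x}a_F\Big)A_x\delta_p+W_{x,p},\qquad x\in X,
\end{equation}
where $p\mapsto W_{x,p}\in\calS(\R)$ is continuous near $p_0$. For $x\in E$, the bracket vanishes.

\emph{Step 2: Taking a difference.} Suppose that $p_\ell\to p_0$, and that $\lambda_\ell$ are probability measures whose supports shrink to $p_0$, with
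\begin{equation}\label{eq:lambda}
p_\ell\notin\supp\lambda_\ell,\qquad\abs{q-x}=\abs{p_\ell-x}\quad\text{for all }q\in\supp\lambda_\ell,\ x\in X\setminus E.
\end{equation}
Put $\tau_\ell=\zeta_{p_\ell}-\int\zeta_q\,d\lambda_\ell(q)$. These measures tend weakly to $0$. By \eqref{eq:gadget} and \eqref{eq:lambda},
\[
A_x\tau_\ell=\int(W_{x,p_\ell}-W_{x,q})\,d\lambda_\ell(q)\longrightarrow0\quad\text{in }\calS(\R)
\]
for every sensor $x$. Lemma~\ref{lem:correct} yields invisible measures
\begin{equation}\label{eq:sigma}
\sigma_\ell=\delta_{p_\ell}+\pi_\ell+h_\ell-\lambda_\ell-\sum_Fa_F\nu_{F,p_\ell},\qquad
\pi_\ell=\sum_Fa_F\int\nu_{F,q}\,d\lambda_\ell(q)\geq0.
\end{equation}
The negative part of $\sigma_\ell$ is at most $\lambda_\ell+\sum_Fa_F\nu_{F,p_\ell}+h_\ell^-$. For large $\ell$ it therefore vanishes near $p_\ell$, and its mass $m_\ell$ is at most $1+a+o(1)$. Also $\sigma_\ell(\set{p_\ell})\geq1$. So if $c<1/(1+a)$ and $\ell$ is large, then $\mu_0=\sigma_\ell^+/m_\ell$ and $\mu_*=\sigma_\ell^-/m_\ell$ satisfy \eqref{eq:hidden} at $p=p_\ell$.

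\emph{Step 3: Case (a).} Let $E$ be the set of sensors off the given hyperplane, so that we may take $a\leq k'/(n-1)$. A hyperplane is not covered by finitely many subspaces of dimension at most $n-2$, so it contains an admissible point $p_0$. With $v$ a unit normal, put $p_\ell=p_0+v/\ell$ and $\lambda_\ell=\delta_{p_0-v/\ell}$. Then \eqref{eq:lambda} holds, and $1/(1+a)\geq(n-1)/(k'+n-1)$.

\emph{Step 4: Case (b).} Let $E=\set{x_n,\dots,x_k}$ and $F^*=\aff(x_1,\dots,x_{n-1})$. We may take $1+a\leq k/(n-1)$. Put $p_\ell=p_0=p$. Let $\lambda_\ell$ be the image under $\alpha\mapsto R_{F^*,\alpha}p$ of a smooth probability density with compact support in $(1/\ell,2/\ell)$. Then \eqref{eq:lambda} holds, and Step 2 gives \eqref{eq:hidden}.

It remains to replace $\pi_\ell$ by a function. Fix a large $\ell$. We claim that $A_x\pi_\ell\in\calS(\R)$ for every sensor $x$. For the terms of $\pi_\ell$ with $x\notin F$, this follows from Step 1. A term with $x\in F$ contributes $a_FA_x\lambda_\ell$. In that case general position gives $x\in E$ and $x\notin F^*$. For large $\ell$, the interval $[1/\ell,2/\ell]$ contains no critical point of $\abs{R_{F^*,\alpha}p-x}^2$, so the argument of Step 1 applies to $\lambda_\ell$. This proves the claim.

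Let $\psi\in C_c^\infty(\R^n)$ be a radial probability density and $\psi_j(y)=j^n\psi(jy)$. The measures $\tau_j'=\pi_\ell*\psi_j-\pi_\ell$ tend weakly to $0$, and for any unit vector $v$,
\[
A_x\tau'_j(\omega)=\big(\widehat\psi(\omega v/j)-1\big)A_x\pi_\ell(\omega)\longrightarrow0\quad\text{in }\calS(\R).
\]
Let $h_j'$ be the corrections given by Lemma~\ref{lem:correct}. The invisible measure $\sigma_\ell+\tau_j'+h_j'$ has the form \eqref{eq:sigma}, with $\pi_\ell+h_\ell$ replaced by the Schwartz function $f=\pi_\ell*\psi_j+h_\ell+h_j'$. This function is nonnegative near $p$, and $\norm{f^-}_{L^1}\leq\norm{h_\ell}_{L^1}+\norm{h_j'}_{L^1}$ is as small as we wish. The subtracted measures in \eqref{eq:sigma} are carried by arcs which avoid $p$, so the positive part is $\delta_p+f^+$. Normalizing as in Step 2 finishes the proof.\hfill$\blacksquare$

\subsection{The Upper Bound for Generic Arrays}\label{app:generic}

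In this section, $X$ is generic and $p\in\R^n$ is a fixed, arbitrary point. We refer to sensors by their indices.

\subsubsection{Counting Coincidences}

Let $B\subset\set{1,\dots,k}$. We say that a point \emph{depends on} $B$ if its coordinates are algebraic over the field generated over $\Q$ by the coordinates of $p$ and of the $x_i$, $i\in B$. The set $B$ need not be minimal.

\begin{lem}\label{lem:intersect}
Let $i_1,\dots,i_n$ be distinct, and let $z_j$ depend on $B_j$ for $j=1,\dots,n$. Then $S_{i_1}(z_1)\cap\dots\cap S_{i_n}(z_n)$ has at most two points, and these depend on $\bigcup_j(B_j\cup\set{i_j})$.
\end{lem}

\begin{proof}
Subtracting the equation of the first sphere from the others gives $n-1$ independent linear equations, which define a real line. On this line, the first equation is a quadratic with nonzero leading coefficient. All coefficients can be taken algebraic over the field in question.
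\end{proof}

\begin{lem}\label{lem:few}
Let $T$ be a finite set. Suppose that each $z\in T$ depends on a set $B(z)$ with $\abs{B(z)}\leq b$, and put
\[
V_i(T)=\bigcup\big\{S_i(z):z\in T,\ i\notin B(z)\big\}.
\]
Then every $y\in\R^n\setminus T$ lies in $V_i(T)$ for at most $2n(b+1)$ indices $i$.
\end{lem}

\begin{proof}
For each $i$ with $y\in V_i(T)$, choose $z_i\in T$ with $y\in S_i(z_i)$ and $i\notin B(z_i)$. Put $D_i=B(z_i)\cup\set i$. If there are more than $2n(b+1)$ such indices, we can successively pick $i_1,\dots,i_{2n+1}$ among them with $i_t\notin D_{i_1}\cup\dots\cup D_{i_{t-1}}$.

Start with the field $\Q(p,y)$, of transcendence degree at most $2n$. At step $t$, adjoin the coordinates of those sensors of $D_{i_t}$ which have not been used yet, taking $i=i_t$ last. This sensor satisfies
\[
2x_i\cdot(z_i-y)=\abs{z_i}^2-\abs y^2.
\]
The equation is nontrivial since $z_i\neq y$, and its coefficients are algebraic over the field built so far. Hence $x_i$ raises the transcendence degree by at most $n-1$, while any other sensor raises it by at most $n$. With $D=\bigcup_tD_{i_t}$, the final field has transcendence degree at most $2n+n\abs D-(2n+1)<n\abs D$. But it contains $n\abs D$ algebraically independent numbers.
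\end{proof}

\subsubsection{Proof of Proposition \ref{prop:generic}}

Let $\sigma$ be invisible with $\sigma(\set p)=1$. Put $m=\sigma^+(\R^n)=\sigma^-(\R^n)$ and $L=\lfloor k/C_n\rfloor$. Since $\norm{\sigma/m}=2$, we have to bound $1/m$ from above.

\emph{Step 1: A certificate.} Let $Q$ be the set of points other than $p$ which are mirror images of $p$ in a hyperplane spanned by $n$ sensors. For $q\in Q$, let $B(q)$ be the set of these $n$ sensors. Then $q\in S_i(p)$ if and only if $i\in B(q)$, and $q$ depends on $B(q)$. The sets $S_i(p)$ and $V_i(Q)$ are disjoint. Their union consists of the spheres $S_i(z)$, $z\in Q\cup\set p$, which we call \emph{special}. Define
\[
N_1(y)=\#\set{i:y\in S_i(p)},\qquad N_2(y)=\#\set{i:y\in V_i(Q)}.
\]
By general position and Lemma~\ref{lem:few},
\begin{equation}\label{eq:values}
\begin{aligned}
&N_1=k, && N_2=0 &&\text{at }p,\\
&N_1=n, && N_2=k-n &&\text{on }Q,\\
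&N_1\leq n-1,\quad && N_2\leq2n(n+1)\quad &&\text{elsewhere.}
\end{aligned}
\end{equation}
Our certificate is $g=(k-n)N_1-N_2$. By \eqref{eq:balance}, $\int g\,d\sigma=0$. Fix a Hahn decomposition of $\sigma$ and define the integer-valued function
\[
w=\begin{cases}g+n-1&\text{on the positive set,}\\(n-1)(k-n)-g&\text{on the negative set.}\end{cases}
\]
Then $\int w\,d\abs\sigma=(n-1)(k-n+1)m$. The atom at $p$ contributes $k(k-n)+n-1=(k-1)(k-n+1)$. Therefore
\begin{equation}\label{eq:identity}
(k-n+1)\big((n-1)m-(k-1)\big)=\int_{\R^n\setminus\set p}w\,d\abs\sigma.
\end{equation}
If $w$ were nonnegative, we would get $1/m\leq(n-1)/(k-1)$. It can be negative at finitely many points. We show that mass at these points forces much more mass where $w\geq1$.

\emph{Step 2: Where $w$ is small.} Let $I(y)$ be the set of $i$ for which $S_i(y)$ is special, so that $\abs{I(y)}=N_1(y)+N_2(y)$. By \eqref{eq:values}, we have $w\geq0$ on $Q$. For $y\notin Q\cup\set p$, we have
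\begin{align*}
w(y)&\geq n-1-N_2(y)&&\text{on the positive set,}\\
w(y)&=(k-n)(n-1-N_1(y))+N_2(y)\geq0&&\text{on the negative set.}
\end{align*}
For such $y$, it follows that
\begin{enumerate}[(A)]
\item $w(y)\geq-K$ and $\abs{I(y)}\leq2n^2+3n-1$;
\item if $w(y)\leq0$, then $\abs{I(y)}\geq n-1$;
\item if $w(y)<0$, then $\abs{I(y)}\geq n$ and $y$ is in the positive set.
\end{enumerate}
There are finitely many special spheres. By (C) and Lemma~\ref{lem:intersect}, the set $\set{w<0}$ is finite. Let $T_0$ be the set of atoms of $\sigma$ in it. They are all positive. Put
\[
\beta_0=\sigma^+(T_0),\qquad\delta=\abs\sigma\big(\set{w\geq1}\setminus\set p\big).
\]
By (A), the right-hand side of \eqref{eq:identity} is at least $\delta-K\beta_0$.

\emph{Step 3: Following the mass.} Write $\sigma_j=\sigma^+$ for even $j$ and $\sigma_j=\sigma^-$ for odd $j$. We construct finite sets $T_j$ of atoms of $\sigma_j$, disjoint from $Q\cup\set p$, such that each $z\in T_j$ depends on a set $B_j(z)$ with
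\begin{equation}\label{eq:B}
I(z)\subset B_j(z),\qquad\abs{B_j(z)}\leq\gamma(j+1)-1.
\end{equation}

A point $z\in T_0$ lies on special spheres of $n$ different sensors in $I(z)$. Each of these spheres passes through $p$ or through some $q\in Q$. Let $B_0(z)$ be the union of $I(z)$ and the at most $n$ corresponding sets $B(q)$. By Lemma~\ref{lem:intersect}, $z$ depends on $B_0(z)$. By (A), $\abs{B_0(z)}\leq3n^2+3n-1=\gamma-1$.

Suppose that $T_j$ is given. Form the sets $V_i(T_j)$ with respect to $B_j$, and let $V^j$ be their union over $i$. By \eqref{eq:B}, none of the spheres which make up $V^j$ is special. Hence $V^j$ is disjoint from $Q\cup\set p$.

Consider $y\in V^j$ with $w(y)\leq0$, say $y\in S_i(z)$ with $z\in T_j$ and $i\notin B_j(z)$. Since $S_i(y)=S_i(z)$ is not special, $i\notin I(y)$. By (B), $y$ also lies on special spheres of $n-1$ other sensors. Lemma~\ref{lem:intersect} shows that there are only finitely many such $y$. It also shows that $y$ depends on the union $B_{j+1}(y)$ of $B_j(z)$, $\set i$, $I(y)$ and at most $n-1$ sets $B(q)$. This adds at most
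\[
1+(2n^2+3n-1)+n(n-1)\leq\gamma
\]
indices to $B_j(z)$. Let $T_{j+1}$ be the set of those $y$ which are atoms of $\sigma_{j+1}$. This completes the construction. With $\beta_j=\sigma_j(T_j)$, it gives
\begin{equation}\label{eq:V}
\sigma_{j+1}(V^j)\leq\beta_{j+1}+\delta.
\end{equation}

\emph{Step 4: Growth.} Each point of $T_j$ lies in $V_i(T_j)$ for at least $k-\gamma(j+1)$ indices $i$. On the other hand, $\sigma_{j+1}(T_j)=0$, so Lemma~\ref{lem:few} applies at $\sigma_{j+1}$-almost every point. Using \eqref{eq:balance} and \eqref{eq:V}, we obtain
\[
\big(k-\gamma(j+1)\big)\beta_j\leq\sum_i\sigma_j\big(V_i(T_j)\big)=\sum_i\sigma_{j+1}\big(V_i(T_j)\big)\leq2n\gamma(j+1)\,(\beta_{j+1}+\delta).
\]
For $j<L$ we have $k\geq C_n(j+1)$, which means $k-\gamma(j+1)\geq2n\gamma(j+1)(K+1)$. Hence
\[
\beta_j\leq\frac{\beta_{j+1}+\delta}{K+1},\qquad j=0,\dots,L-1.
\]
Iterating, and using $\beta_L\leq m$ and $\sum_{j\geq1}(K+1)^{-j}=1/K$, we get
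\[
\beta_0\leq\frac\delta K+(K+1)^{-L}m.
\]
Thus $\delta-K\beta_0\geq-K(K+1)^{-L}m$, and \eqref{eq:identity} gives
\[
k-1\leq\Big(n-1+\frac{K(K+1)^{-L}}{k-n+1}\Big)m.
\]
Dividing by $(k-1)m$ proves the proposition.\hfill$\blacksquare$

\end{document}
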